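# ℓ¹-penalized maximum likelihood without bounds on the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density by maximizing the log-likelihood minus a weighted ℓ¹ norm of the wavelet coefficients of the log-density. The maximization is unconstrained, and the estimator satisfies a Kullback–Leibler oracle inequality for every density. If the log-density lies in a ball of $B^s_{p\infty}$ and the density in a ball of $L^u$, the estimator adaptively attains the minimax rate $n^{-2s/(2s+1)}$, with no logarithmic factor, whenever $s>1/p-1/2+1/(2u)$. Zeros and poles are allowed. Below this threshold the minimax exponent changes; we determine it and attain it.

*Key words:* Density estimation, Penalized maximum likelihood, Kullback–Leibler risk, Unbounded log-densities, Wavelet bases

## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent observations with unknown density $f_0$ on $[0,1]$. Expanding $\log f_0$ in a basis gives a concave log-likelihood and a positive estimator. The usual analysis assumes that the true and the candidate log-densities are bounded, so that the Kullback–Leibler divergence is comparable to a squared $L^2$ norm. This excludes zeros and poles, and the comparison constants are exponential in the bound. We show that a suitable ℓ¹ penalty makes the assumption unnecessary.

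For bounded log-densities, optimal rates go back to Barron and Sheu [2], and adaptation by model selection is studied by Castellan [5]. Our starting point is the theorem of Loubes [13]. It states that, if $\log f_0\in B^s_{p\infty}$ with $s>1/p$, the ℓ¹-penalized likelihood estimator has squared $L^2$ error $O_P((\log n/n)^{2s/(2s+1)})$ on the logarithmic scale. The maximization there runs over a uniformly bounded set that contains the truth.

Other work covers general Lasso oracle inequalities [18] and total variation penalties on log-splines [1, 10]. Klopp and Noskov [12] prove a Kullback–Leibler oracle inequality for a group penalty on bounded sieves. Ki, Kim and Guntuboyina [11] allow unbounded log-densities. Under a one-sided constraint on the variation of $(\log f)'$, they obtain the rate $n^{-4/5}$ up to a logarithm. Unbounded densities are treated by other methods in [3, 15, 16], with smoothness imposed on $f$ or $\sqrt f$ and with $L^2$, $L^1$ or Hellinger loss.

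We improve the theorem of [13] in three ways.

- The logarithmic factor and the constraint on the candidates are both removed.
- In Kullback–Leibler loss, the risk has the optimal polynomial dependence on the Besov radius, even when the radius grows like a small power of $n$.
- The range $s\le 1/p$, where the log-density may be unbounded in both directions, is covered if $f_0\in L^u$ for some $u>1$. For $s<1/p$, uniform consistency is impossible under the Besov condition alone.

To our knowledge, the last two results and the underlying oracle inequality are new.

Several ingredients are borrowed. Thresholds that grow with the distance to a reference level come from Delyon and Juditsky [7]. Selection among Lasso estimators by an additional penalty appears in Massart and Meynet [14]. Keeping the largest coefficients at each level is the approximation method of Birgé and Massart [4]. Our supremum norm argument is a variant of the primal–dual witness method [19].

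Section 2 defines the estimator and states the results. Section 3 states the lemmas, and Section 4 contains all proofs.

Throughout, $n\ge3$ and $L=\log n$. We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, $\nu=P_n-P$ and $\gamma_0=\log f_0$. We use
$$K(f,g)=\int f\log(f/g)\ \ge\ d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
The variation of $g$ on an interval $A$ is $V_A(g)$, and $V=V_{[0,1]}$. Function norms are written $\|\cdot\|_p$ and sequence norms $|\cdot|_p$. A dyadic interval has level $j$ if its length is $2^{-j}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Main results

Fix an integer $r\ge2$ and a boundary-corrected wavelet basis [6] of class $C^r$ with at least $r$ vanishing moments. After a rotation of the coarsest space, we may write this orthonormal basis as $\{1\}\cup\{2^{j/2}\psi_{jk}: j\ge0,\ 0\le k<2^j\}$. It has the following properties.

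- Each $\psi_{jk}$ has integral zero and vanishes outside a closed interval $S_{jk}$ of length at most $C2^{-j}$. At each level these intervals have bounded overlap.
- $\|\psi_{jk}^{(m)}\|_\infty\le C2^{jm}$ for $0\le m\le r$.
- From some level $j_0$ on, $\psi_{jk}$ is orthogonal to the polynomials of degree less than $r$.

Put $\beta_{jk}(g)=2^j\int g\psi_{jk}$ and $\beta_j=(\beta_{jk})_k$. For $1\le p\le\infty$ and $0\le m\le r$, these properties give the standard bounds
$$\Big\|\sum_kx_k\psi_{jk}^{(m)}\Big\|_p\le C2^{j(m-1/p)}|x|_p,\qquad |\beta_j(g)|_p\le C2^{j(1/p-m)}\|g^{(m)}\|_p, \tag{1}$$
where the second requires $j\ge j_0$ if $m\ge2$. For $0<s<r$, the seminorm of $B^s_{p\infty}$ is
$$|g|_{s,p}=\sup_j2^{j(s-1/p)}|\beta_j(g)|_p .$$

Let $\Gamma$ be the space of functions $\gamma=\sum\beta_{jk}\psi_{jk}$ with $\sum_j(1+j)^2|\beta_j|_1<\infty$. Its elements are continuous and of bounded variation. Set
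$$b(\gamma)=\log\int e^\gamma,\qquad f_\gamma=e^{\gamma-b(\gamma)},\qquad \ell_n(\gamma)=P_n\gamma-b(\gamma).$$

Let $J$ range over the integers with $1\le2^J\le n$. For $j\ge J$, let $\hat\delta_{J,j}$ be the mean of the $2^J$ largest values of $P_n(D)$ over the dyadic intervals $D$ of level $j$. Define
$$\lambda_{J,j}=\frac{(1+j)^2L}{n}+\begin{cases}2^{-(r-1)(J-j)}(n2^J)^{-1/2},&j<J,\\[2pt](1+j-J)^2(\hat\delta_{J,j}/n)^{1/2},&j\ge J,\end{cases}$$
$$I_J(\gamma)=\sum_j\lambda_{J,j}\sum_k|\beta_{jk}|+\frac{2^J}{n},\qquad I(\gamma)=\min_JI_J(\gamma).$$
The estimator is
$$\hat\gamma_n\in\arg\max_{\gamma\in\Gamma}\{\ell_n(\gamma)-\kappa I(\gamma)\},\qquad \hat f_n=f_{\hat\gamma_n}. \tag{2}$$
Here $\kappa\ge\kappa_0$ is fixed, and $\kappa_0\ge1$ depends only on the wavelet basis.

For $0<s<r$, $1\le p,u\le\infty$, $R\ge1$ and $M\ge3$, consider the class of densities
$$\mathcal F=\{f:\ \log f\in L^1,\quad |\log f|_{s,p}\le R,\quad \|f\|_u\le M\}.$$
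For $u=1$ the last condition is void. Define $q\in[2,\infty]$ and, when $sp<1$, the exponent $\theta$ by
$$\frac1q=\frac12-\frac1{2u},\qquad \theta=\frac{sp(1-1/u)}{1-sp/u}.$$

**Theorem 1.** *The estimator (2), which uses none of $s,p,u,R,M$, satisfies the following bounds.*

*(i) If $s>1/p-1/q$, there are $\alpha>0$ and $C<\infty$, independent of $n$ and $R$, such that for $1\le R\le n^\alpha$,*
$$\sup_{f_0\in\mathcal F}\mathbf E\,K(f_0,\hat f_n)\le C\,R^{\frac2{2s+1}}\,n^{-\frac{2s}{2s+1}}.$$

*(ii) If $u>1$ and $s\le1/p-1/q$, then*
$$\sup_{f_0\in\mathcal F}\mathbf E\,K(f_0,\hat f_n)=O\big(n^{-\theta}(\log n)^{4p}\big).$$

*(iii) If $s>1/p$, then*
$$\sup_{f_0\in\mathcal F}\mathbf E\,\|\log\hat f_n-\log f_0\|_2^2=O\big(n^{-\frac{2s}{2s+1}}\big).$$

Part (iii) is the conclusion of [13] without the logarithm and without the constraint. Centering the log-densities under $P$, as is done there, changes only the constant.

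**Theorem 2.** *Let $\mathcal R_n=\inf_{\tilde f}\sup_{f_0\in\mathcal F}\mathbf E\,d_H^2(f_0,\tilde f)$, the infimum being over all estimators. There is $c>0$, independent of $n$ and $R$, such that:*

*(i) $\mathcal R_n\ge cR^{2/(2s+1)}n^{-2s/(2s+1)}$ for $1\le R\le n^s$;*

*(ii) if $sp<1$, then $\mathcal R_n\ge cn^{-\theta}$ for all large $n$.*

Thus Theorem 1(i) is optimal in both $n$ and $R$. Since $\theta<2s/(2s+1)$ exactly when $s<1/p-1/q$, its threshold cannot be lowered. For $u=1$ and $s<1/p$ we have $\theta=0$, so no estimator is uniformly consistent.

The upper bounds come from an inequality that assumes nothing about $f_0$.

**Theorem 3.** *For every density $f_0$, with probability at least $1-n^{-8}$,*
$$K(f_0,\hat f_n)+\kappa I(\hat\gamma_n)\le2\inf_{\gamma\in\Gamma}\{K(f_0,f_\gamma)+\kappa I(\gamma)\}+C\frac{\log n}{n},$$
*where $C$ depends only on the basis.*

**Remark 4.** For $s<1/p$ and suitable $R,M$, the class $\mathcal F$ contains densities with poles $|x-x_0|^{-a}$, $0<a<1/u$. It also contains densities with zeros of infinite order $\exp(-|x-x_0|^{-a})$, $0<a<1/p-s$. For $u=\infty$, the threshold $1/p-1/2$ and the exponent $sp$ agree with those known for bounded densities under squared $L^2$ loss [9]. We do not determine the exact logarithmic factor in case (ii), and we do not treat the case $u=1$, $s=1/p$.

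**Remark 5.** Solving (2) amounts to at most $1+\log_2n$ strictly concave ℓ¹-penalized problems, one for each $J$. Ties are broken by the smallest $J$. Each solution has finitely many nonzero coefficients, because the partial derivatives of $\ell_n$ are bounded and $\lambda_{J,j}\to\infty$ as $j\to\infty$.

## 3 Technical Lemmas

Put $H(t)=\min(t^2,|t|)$ and $\phi(t)=e^t-1-t$. Then
$$H\le3\phi,\qquad H(x+y)\le4H(x)+4H(y). \tag{3}$$
When $J$ is fixed and $j\ge J$, we write $a_j=1+j-J$, and we write $\delta_j$ for $\hat\delta_{J,j}$ with $P$ in place of $P_n$.

The weights $\lambda_{J,j}$ are nonincreasing in $J$, since each of the two formulas is and they agree at $J=j$. Using the larger of two indices, and the bound $V(\psi_{jk})\le C$, we get
$$I(\gamma-\gamma')\le I(\gamma)+I(\gamma'),\qquad \frac Ln\,V(\gamma)\le CI(\gamma). \tag{4}$$

In the next three lemmas, constants depend only on the basis.

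**Lemma 6.** *Let $d_n=\min_{i\ne i'}|X_i-X_{i'}|$, which is positive almost surely. For each $J$, the criterion $\ell_n-\kappa I_J$ attains its maximum on every nonempty subset of $\Gamma$ that is closed in $\Gamma$ for ℓ¹ convergence of the coefficients. Moreover, $\|\log\hat f_n\|_\infty\le Cn\log(2/d_n)$.*

Let $\Pi$ be the space of polynomials of degree less than $r$. For a dyadic interval $D$, set
$$N_{D,z}(g)=\sqrt{\frac zn\,P(g^21_D)}+\frac zn\sup_D|g|.$$
Let $Z_D$ be the least integer $z\ge1$ such that $|\nu(\pi1_D)|\le N_{D,z}(\pi)$ for all $\pi\in\Pi$, and put $N_D=N_{D,Z_D}$. A *tree* is a finite set of dyadic intervals that contains all dyadic ancestors of its members.

**Lemma 7.** *There is an event $\Omega$ of probability at least $1-n^{-8}$ on which*
$$|\nu(A)|\le C\big(\sqrt{P(A)L/n}+L/n\big)\quad\text{for every interval }A, \tag{5}$$
*and, for every tree $T$ and every family $\mathcal A\subset T$ of disjoint intervals,*
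$$\sum_{D\in\mathcal A}Z_D\le C_1(\#T+L). \tag{6}$$

By (5), on $\Omega$ we have
$$\delta_j\le2\hat\delta_{J,j}+CL/n,\qquad \hat\delta_{J,j}\le2\delta_j+CL/n. \tag{7}$$

The next lemma replaces the boundedness assumption. The function $H$ grows only linearly, so by (3) it is controlled by the Kullback–Leibler divergence.

**Lemma 8.** *On $\Omega$, for every $\gamma\in\Gamma$ and every $v$ that differs from $\gamma$ by a constant,*
$$|\nu(v)|\le\tfrac1{36}PH(v)+C_2\big(I(\gamma)+L/n\big).$$

In the last two lemmas, $f_0\in\mathcal F$ and $p\le q$. Constants may depend on $s,p,u,M,\kappa$ and the basis, but not on $R$ or $n$.

**Lemma 9.** *Fix $J$ and $g\in L^1$, and put*
$$\sigma_j=2^{-J/p}|\beta_j(g)|_p,\qquad \Sigma=L\sum_{j\ge J}(1+j)^2\sigma_j,\qquad W=\sum_{j\ge J}a_j^2\,2^{-(j-J)/q}\sigma_j.$$
*If $|g|_{s,p}\le BR$ and $\Sigma\le B$, then on $\Omega$, with $C$ depending also on $B$,*
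$$\inf_{\gamma\in\Gamma}\{K(f_0,f_\gamma)+\kappa I(\gamma)\}\le C\Big\{P\phi(g-\gamma_0)+W^2+R^22^{-2Js}+\frac{2^J}n\big(1+RL^42^{-J\min(s,1)}\big)\Big\}.$$

**Lemma 10.** *Let $u>1$, $s\le1/p$ and $0<h\le1$. There is a function $g$ such that*
$$|\beta_j(g)|_p\le CR\,2^{-j(s-1/p)}\min\{1,(2^jh)^{s-2}\}\qquad(j\ge0) \tag{8}$$
*and*
$$P\phi(g-\gamma_0)\le\begin{cases}CL\,(R^2h^{2sp/q}+1/n),&s<1,\\ CRh^{1/q},&s=p=1.\end{cases}$$

## 4 Appendix

### Proof of Lemma 6

The intervals $A_i=(X_i-d_n/2,X_i+d_n/2)\cap[0,1]$ are disjoint and have length at least $d_n/2$. Hence
$$\gamma(X_i)\le\inf_{A_i}\gamma+V_{A_i}(\gamma)\le b(\gamma)+\log(2/d_n)+V_{A_i}(\gamma).$$
Averaging and using (4), we obtain, for $\kappa_0$ large enough,
$$\ell_n(\gamma)\le\log(2/d_n)+\tfrac\kappa2I(\gamma).$$
So $\sum_j(1+j)^2|\beta_j|_1$ is bounded along a maximizing sequence, and a subsequence converges in ℓ¹ to an element of $\Gamma$. For this convergence $\ell_n$ is continuous and $I_J$ is lower semicontinuous. This proves existence.

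Comparison with $\gamma=0$ gives $\frac\kappa2I(\hat\gamma_n)\le\log(2/d_n)+\kappa/n$. A continuous log-density on $[0,1]$ vanishes somewhere, so $\|\log\hat f_n\|_\infty\le V(\hat\gamma_n)$. Now apply (4). ∎

### Proof of Lemma 7

Split $[0,1]$ into $n$ intervals of probability $1/n$. Bernstein's inequality gives (5) for all unions of consecutive ones, with probability at least $1-n^{-8}/2$. Any interval lies between two such unions, possibly empty, whose probabilities differ by at most $2/n$. This proves (5).

For (6), fix $m$ disjoint dyadic intervals $D$ and positive integers $z_D$ with sum $z$. Choose a $1/2$-net of at most $5^r$ points in the unit sphere of each space $(\Pi,N_{D,z_D})$. If $Z_D>z_D$, some point $\pi_D$ of the net satisfies $\nu(\pi_D1_D)\ge1/2$. If this holds for every $D$, then $g=\sum_D(z_D/n)\pi_D1_D$ satisfies
$$\|g\|_\infty\le1,\qquad Pg^2\le z/n,\qquad \nu(g)\ge z/(2n).$$
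Bernstein's inequality and a union bound over the nets give
$$\mathbf P(Z_D>z_D\text{ for all }D)\le5^{rm}e^{-z/12}.$$

Suppose that $\#T=t$ and $\sum_{\mathcal A}Z_D>t+x$. Then the preceding event occurs for the subfamily on which $Z_D\ge2$, with $z_D=Z_D-1$ and $z>x$. There are at most $4^t$ trees of size $t$, and each has $2^t$ subsets. Also $\sum_{k\ge1}e^{-k/24}\le24$. The probability that this happens for some tree of size $t$ is therefore at most $(8\cdot24\cdot5^r)^te^{-x/24}$. Take $x=C(t+L)$ with $C$ large, and sum over $t\ge1$. ∎

### Proof of Lemma 8

Fix $J$. It suffices to prove the bound with $I_J$ in place of $I$.

*Step 1: a partition.* Call a dyadic interval $D$ of level $i\ge J$ *heavy* if $P(D)>a_i^3\delta_i$, and *noisy* if $Z_D>2C_1a_i$. By the definition of $\delta_i$, fewer than $2^Ja_i^{-3}$ intervals of level $i$ are heavy. Let $T_0$ be the smallest tree that contains the heavy intervals and all intervals of level less than $J$. Then
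$$\#T_0\le2^J+2^J\sum_{i\ge J}a_i^{-2}\le3\cdot2^J.$$

Add to $T_0$ any finite set of noisy intervals, together with their ancestors, and call the result $T$. The minimal members of that finite set are disjoint. A minimal member $D$ of level $i$ accounts for at most $a_i<Z_D/(2C_1)$ new intervals. By (6), $\#T\le\#T_0+(\#T+L)/2$, so $\#T\le6\cdot2^J+L$. In particular there are finitely many noisy intervals, and from now on $T$ includes all of them.

The maximal dyadic intervals outside $T$ form a partition $\mathcal Q$ of $[0,1]$ into $\#T+1$ cells. Applying (6) to the tree $T\cup\mathcal Q$ gives
$$\sum_{Q\in\mathcal Q}Z_Q\le C(2^J+L). \tag{9}$$

A dyadic interval $D$ contained in a cell has level $i\ge J$ and is neither heavy nor noisy. Therefore
$$N_D(g)\le C\Lambda_i\sup_D|g|,\qquad \Lambda_i=a_i^2\sqrt{\delta_i/n}+a_i/n. \tag{10}$$
The sequence $\delta_i$ is nonincreasing and $r\ge2$. With (7), this gives for every $j\ge0$
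$$\sum_{i\ge j\vee J}2^{-(r-1)(i-j)}\Lambda_i\le C2^{-(r-1)(J-j)_+}\Lambda_{j\vee J}\le C\lambda_{J,j}. \tag{11}$$

*Step 2: polynomial approximation on the cells.* Fix $\psi=\psi_{jk}$. For a dyadic interval $D$ of level $i\ge j$, let $\pi_D\in\Pi$ be the Taylor polynomial of $\psi$ at the midpoint of $D$. For $i<j$, put $\pi_D=0$. Write $D^+$ for the parent of $D$.

At level $i\ge j$, both $\psi-\pi_D$ and $\pi_D-\pi_{D^+}$ are bounded on $D$ by $C2^{-r(i-j)}$. They vanish on $D$ for all but $C2^{i-j}$ intervals $D$. On a cell $Q$,
$$\psi-\pi_Q=\sum_{D\subsetneq Q}(\pi_D-\pi_{D^+})1_D,$$
and the series converges uniformly when summed level by level. By (10) and (11),
$$\sum_Q|\nu((\psi-\pi_Q)1_Q)|\le C\lambda_{J,j}.$$

The same bound holds for $\sum_QN_Q(\psi-\pi_Q)$. For the cells of level at least $j$, this follows from (10) and (11). Cells of level less than $j$ exist only if $j>J$, and boundedly many of them meet $S_{jk}$. For each such cell, $Z_Q\le2C_1a_j$, and $Q\cap S_{jk}$ is covered by boundedly many non-heavy intervals of level $j$. Thus $N_Q(\psi)\le C\Lambda_j\le C\lambda_{J,j}$.

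On each cell, combine the polynomials $\pi_Q$ with the coefficients of $v$, and add the constant term of $v$. The definition of $Z_Q$ and the triangle inequality give
$$|\nu(v1_Q)|\le N_Q(v)+\epsilon_Q,\qquad \epsilon_Q\ge0,\qquad \sum_Q\epsilon_Q\le CI_J(\gamma).$$
Since $t^2\le H(t)(1+|t|)$ and $\sqrt{xy}\le x/36+9y$, it follows that
$$|\nu(v1_Q)|\le\tfrac1{36}P(H(v)1_Q)+\frac{10Z_Q}{n}\Big(1+\sup_Q|v|\Big)+\epsilon_Q. \tag{12}$$

We also have
$$\frac1n\sum_QZ_QV_Q(v)\le CI_J(\gamma). \tag{13}$$
To see this, consider $\sum_QZ_QV_Q(\psi_{jk})$ and put $i_0=j+\lceil\log_2n\rceil$. A cell of level $i$ has $Z_Q\le C(1+i)$, so the cells with $i\le i_0$ contribute at most $C(1+i_0)$. There are at most $Cn$ other cells, and each contributes at most $C(1+i)2^{j-i}\le C(1+i_0)/n$. The total is at most $Cn\lambda_{J,j}$, which proves (13).

*Step 3: large values of $v$.* Consider the maximal unions of adjacent cells on each of which $\inf|v|>1$. Let $\mathcal G$ consist of those unions on which $\sup|v|>2$. Every cell outside these satisfies $\sup_Q|v|\le2+V_Q(v)$. By (9) and (13), the last two terms of (12), summed over such cells, are at most $C(I_J(\gamma)+L/n)$.

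It remains to treat the intervals $G\in\mathcal G$. By (5), $|\nu(A)|\le P(A)/36+CL/n$ for every interval $A$. Let $g\ge0$ be continuous and of bounded variation on $G$. By Banach's indicatrix formula, the number of components of $\{g>t\}\cap G$ has integral over $t>0$ at most $\sup_Gg+V_G(g)$. Integration over level sets yields
$$|\nu(g1_G)|\le\tfrac1{36}P(g1_G)+C\frac Ln\Big(\sup_Gg+V_G(g)\Big). \tag{14}$$

On $G$, the function $v$ has constant sign and $|v|=H(v)$. If $G\ne[0,1]$, it has a neighbouring cell $Q$ with $\inf_Q|v|\le1$, so $\sup_G|v|\le2V_{G\cup Q}(v)$. Each cell lies in at most two of the sets $G\cup Q$. Apply (14) to $g=|v|$: by (4), the last terms sum to at most $CI_J(\gamma)$. If $G=[0,1]$, apply (14) to $g=|v|-\min|v|$ instead, and use $\nu(1)=0$. Adding all contributions proves the lemma. ∎

### Proof of Lemma 9

Form $\gamma$ by keeping all wavelet coefficients of $g$ at levels $j<J$, and the $2^J$ largest in absolute value at each level $j\ge J$. At a level $j\ge J$, the retained coefficients have ℓ¹ norm at most $2^J\sigma_j$. The discarded ones are bounded by $\sigma_j$, and hence have $\ell^q$ norm at most $2^{J/q}\sigma_j$.

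Thus $\gamma\in\Gamma$. By (1) and Hölder's inequality, the remainder $\xi=g-\int g-\gamma$ satisfies
$$\|\xi\|_\infty\le C\Sigma\le C,\qquad P\xi^2\le M\|\xi\|_q^2\le CW^2 .$$
For bounded $y$ we have $\phi(x+y)\le C(\phi(x)+y^2)$, as one sees by treating $|x|\le1$ and $|x|>1$ separately. Together with $\log t\le t-1$, this gives
$$K(f_0,f_\gamma)\le P\phi(g-\xi-\gamma_0)\le C\{P\phi(g-\gamma_0)+W^2\}.$$

Hölder's inequality also gives $\delta_j\le M2^{-J}2^{-2(j-J)/q}$. By (7), for $j\ge J$,
$$\lambda_{J,j}\le Ca_j^22^{-(j-J)/q}(n2^J)^{-1/2}+C(1+j)^2L/n.$$
These levels contribute at most $CW\sqrt{2^J/n}+C\Sigma2^J/n$ to $I_J(\gamma)$.

For $j<J$ we have $|\beta_j(g)|_1\le BR2^{j(1-s)}$. Since $s<r$ and $J\le CL$, these levels contribute at most
$$CR2^{-Js}\sqrt{2^J/n}+CRL^42^{J(1-s)_+}/n.$$
The inequality $2xy\le x^2+y^2$ completes the proof. ∎

### Proof of Lemma 10

Extend functions evenly with period 2, and take norms over one period. Put
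$$\Delta_tw=w(\cdot+t)-w,\qquad \Delta^2_tw=w(\cdot+t)+w(\cdot-t)-2w.$$
For $0<s'<1$ and $p'\ge1$, (1) gives
$$\|\Delta_t\gamma_0\|_{p'}\le C|\gamma_0|_{s',p'}\sum_j2^{-js'}\min(1,2^j|t|)\le C|\gamma_0|_{s',p'}|t|^{s'}. \tag{15}$$
The derivative of the extended $\psi_{jk}$ has variation at most $C2^j$ per period. Hence $\|\Delta_t^2\psi_{jk}\|_1\le C\min(2^{-j},2^jt^2)$. When $s=p=1$, summation gives $\|\Delta_t^2\gamma_0\|_1\le CR|t|$.

If $s=1$, put $w=\gamma_0$. If $s<1$, let $w$ be $\gamma_0$ clipped to $[-\tau,\tau]$, where $\tau=L/(u_0-1)$ and $u_0=\min(u,2)$. Clipping does not increase first differences. So in both cases
$$\|e^w\|_u\le C,\qquad \|\Delta_t^2w\|_p\le CR|t|^s.$$

Let $\rho$ be a smooth even probability density supported in $[-1,1]$. Put $\rho_h=h^{-1}\rho(\cdot/h)$ and $g=w*\rho_h$. Integrating $\Delta_t^2w$ against $\rho_h$ and $\rho_h''$ gives
$$\|g-w\|_p\le CRh^s,\qquad\|g''\|_p\le CRh^{s-2}. \tag{16}$$

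A smooth even function has derivative zero at $0$. So for such functions the second inequality in (1), with $m=2$, holds at every level. This gives (8) when $2^jh\ge1$. For the other levels, note that $g$ obeys the same bound on second differences as $w$. Apply (16) to $g$ with bandwidth $2^{-j}$. Then use (1) with $m=0$ for $g-g*\rho_{2^{-j}}$, and with $m=2$ for $g*\rho_{2^{-j}}$. This proves (8).

Next,
$$e^x\phi(y-x)\le(e^y-e^x)(y-x)\le\max(e^x,e^y)H(y-x).$$
The inequalities of Jensen and Hölder therefore give
$$\int e^w\phi(g-w)\le C\sup_{|t|\le h}\|H(\Delta_tw)\|_{q/2}. \tag{17}$$
If $s=p=1$, then $|\gamma_0|_{1/q,\,q/2}\le R$. Since $H(x)\le|x|$, (15) bounds (17) by $CRh^{1/q}$, as required.

If $s<1$, then $H(\Delta_tw)\le2\tau|\Delta_tw|^{2p/q}$, because $|\Delta_tw|\le2\tau$ and $p\le q$. So (17) is at most $CLR^2h^{2sp/q}$. Finally,
$$P\phi(g-\gamma_0)=\int e^w\phi(g-w)+P\phi(w-\gamma_0)+\int(f_0-e^w)(w-g).$$
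We have $e^{-\tau}\le1/n$ and $P(\gamma_0>x)\le M^{u_0}e^{-(u_0-1)x}$. Hence $P\phi(w-\gamma_0)$ and $\|f_0-e^w\|_1$ are both at most $C/n$. Since $|w-g|\le2\tau$, the result follows. ∎

### Proof of Theorem 3

We may assume $\int f_0\log f_0<\infty$, since otherwise the right-hand side is infinite. Work on $\Omega$, and suppose that
$$\ell_n(\gamma')-\kappa I_{J'}(\gamma')\ge\ell_n(\gamma)-\kappa I_J(\gamma).$$
Write $K=K(f_0,f_\gamma)$, $K'=K(f_0,f_{\gamma'})$ and $v=\log f_{\gamma'}-\log f_\gamma$. Then
$$K'+\kappa I_{J'}(\gamma')\le K+\kappa I_J(\gamma)+\nu(v).$$
For any positive density $f$, we have $P\phi(\log f-\gamma_0)\le K(f_0,f)$. So (3) gives $PH(v)\le12(K+K')$. Lemma 8 and (4) now yield
$$\nu(v)\le\tfrac13(K+K')+C_2\{I_J(\gamma)+I_{J'}(\gamma')+L/n\}.$$
For $\kappa\ge3C_2$, we conclude that
$$K'+\kappa I_{J'}(\gamma')\le2\{K+\kappa I_J(\gamma)\}+\tfrac32C_2L/n. \tag{18}$$
Take $\gamma'=\hat\gamma_n$ with its optimal index, and minimize over $\gamma$ and $J$. ∎

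### Proof of Theorem 1

*The complement of $\Omega$.* If $u>1$, then $P(A)\le M|A|^{2/q}$ and $\int f_0\log f_0\le C$. If $u=1$, then $s>1/p$, and so $\|\gamma_0\|_\infty\le CR$. In both cases $\mathbf P(d_n\le t)\le n^2e^{CR}t^c$ for $0<t\le1$. Lemma 6 then gives
$$\mathbf E\|\log\hat f_n\|_\infty^4\le Cn^4(R+L)^4.$$
Also $K(f_0,\hat f_n)\le CR+\|\log\hat f_n\|_\infty$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C/n$ to the Kullback–Leibler risk when $R\le n$. For fixed $R$, it also contributes $O(1/n)$ to the risk in (iii). We now work on $\Omega$.

*Proof of (i).* The seminorm $|\cdot|_{s,p}$ is nondecreasing in $p$. We may therefore replace $p$ by $\min(p,q)$, which preserves the condition $s>1/p-1/q$. Take $\alpha\le\min(s,1)$ and choose $J$ with
$$2^J\le(nR^2)^{1/(2s+1)}<2^{J+1}.$$
Then $2^J\le n$, and both $R^22^{-2Js}$ and $2^J/n$ have the order claimed in (i). For small $\alpha$, we also have $RL^42^{-J\min(s,1)}\le C$. Any $g$ with $|g|_{s,p}\le CR$ satisfies
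$$W\le CR2^{-Js}\sum_{j\ge J}a_j^22^{-(j-J)(s-1/p+1/q)}\le CR2^{-Js}.$$
By Theorem 3 and Lemma 9, it remains to find such a $g$ with $\Sigma\le C$ and $P\phi(g-\gamma_0)\le Cn^{-2s/(2s+1)}$.

If $s>1/p$, take $g=\gamma_0$. Then $\Sigma\le CL^3R2^{-Js}\le C$.

If $s\le1/p$, then $u>1$. Take $g$ from Lemma 10 with $h=n^{-\omega}$. Summing (8) gives
$$\Sigma\le CRL^4\,2^{-J/p}h^{s-1/p}. \tag{19}$$
Since $1-sp<p/q$, we can choose $\omega$ so that
$$\omega(1-sp)<\frac1{2s+1}<\frac{\omega p}{q};$$
when $s=p=1$ we take $\omega=q$. For small $\alpha$, the first inequality makes (19) bounded. Lemma 10 and the second inequality, or the choice $\omega=q$, give the required bound on $P\phi(g-\gamma_0)$.

*Proof of (ii).* Here $R$ is fixed, $s<1/p$ and $p<q$. Use Lemma 10 with $h=n^{-1/(1-sp/u)}$, so that $h^{2sp/q}=n^{-\theta}$ and $h^{sp-1}=n^{1-\theta}$. Choose $2^J\asymp n^{1-\theta}L^{4p}$, which is admissible for large $n$. Then (19) is bounded. Summing (8) again gives
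$$W\le CL^32^{J/q-J/p}h^{s-1/p+1/q}\le C(2^Jh)^{1/q}.$$
Hence $W^2\le Cn^{-\theta}L^{8p/q}\le Cn^{-\theta}L^{4p}$. Since $\theta\le2s/(2s+1)$, we also have $2^{-2Js}\le C2^J/n$. Theorem 3 and Lemmas 9 and 10 give (ii).

*Proof of (iii).* Constants may now depend on $R$, and $o(1)$ is uniform over $\mathcal F$ and $\Omega$. It suffices to show that
$$\|\log\hat f_n-\gamma_0\|_\infty=o(1). \tag{20}$$
Indeed, $f_0\ge c$, so (20) and (3) give $\|\log\hat f_n-\gamma_0\|_2^2\le CK(f_0,\hat f_n)$, and (i) applies.

Let $J$ be the index selected in (2). The proof of (i) also bounds $I(\hat\gamma_n)$, so $2^J\le Cn^{1/(2s+1)}$. Put $\eta=s/(2s+1)$. Call a level $j$ *coarse* if $2^j\le n^{1-\eta}$, and *fine* otherwise. Since $f_0\le C$, (5) and integration by parts give
$$|\nu(\psi_{jk})|\le C\big(\sqrt{2^{-j}L/n}+L/n\big).$$
Moreover, $2^{-j}\le\hat\delta_{J,j}\le C(2^{-j}+L/n)$ for $j\ge J$, and $a_j\ge cL$ at fine levels when $n$ is large. Thus, for large $n$,
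$$\begin{aligned}2^j\big(\kappa\lambda_{J,j}+|\nu(\psi_{jk})|\big)&\le CL^3n^{-\eta/2}&&\text{at coarse levels},\\ |\nu(\psi_{jk})|&\le\kappa\lambda_{J,j}&&\text{at fine levels}.\end{aligned} \tag{21}$$

Let $\zeta_0=\min(s-1/p,1/2)$ and $0<\zeta<\min(\zeta_0,\eta/2)$. We have $|\beta_{jk}(\gamma_0)|\le R2^{-j\zeta_0}$, so $\gamma_0$ and $f_0$ are uniformly $\zeta_0$-Hölder. Consider
$$\mathcal B=\{\gamma\in\Gamma:\ |\beta_{jk}(\gamma-\gamma_0)|\le2^{-j\zeta}\text{ for all }j,k\}.$$
For large fixed $m$, it contains $\gamma_m=\sum_{j<m}\sum_k\beta_{jk}(\gamma_0)\psi_{jk}$. By Lemma 6, $\ell_n-\kappa I_J$ has a maximizer $\tilde\gamma$ on $\mathcal B$. Write $\tilde f=f_{\tilde\gamma}$ and $v=\log\tilde f-\gamma_0$.

We have $K(f_0,f_{\gamma_m})\le C2^{-m\zeta_0}$, and $I_J(\gamma_m)=o(1)$ for each fixed $m$. So (18) gives $K(f_0,\tilde f)=o(1)$, and hence $\int H(v)=o(1)$. By the definition of $\mathcal B$, the function $v$ is uniformly $\zeta$-Hölder. It follows that $\|v\|_\infty=o(1)$.

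We now show that no constraint of $\mathcal B$ is active at $\tilde\gamma$. For a fixed $x\in S_{jk}$, write
$$\tilde f-f_0=f_0(x)v+f_0(x)\phi(v)+(f_0-f_0(x))(e^v-1).$$
On $S_{jk}$, the last two terms have oscillation at most $C\|v\|_\infty2^{-j\zeta}$. The partial derivative of $\ell_n$ at $\tilde\gamma$ is $U_{jk}=P_n\psi_{jk}-\int\tilde f\psi_{jk}$. Since $\int\psi_{jk}=0$, we obtain, uniformly in $j,k$,
$$2^jU_{jk}=2^j\nu(\psi_{jk})-f_0(x)\beta_{jk}(v)+o(1)2^{-j\zeta}.$$

Suppose that $\beta_{jk}(v)=2^{-j\zeta}$ and that $n$ is large. At a coarse level, (21) gives $U_{jk}<-\kappa\lambda_{J,j}$. At a fine level it gives $U_{jk}<\kappa\lambda_{J,j}$, while $\beta_{jk}(\tilde\gamma)\ge2^{-j\zeta}-R2^{-j\zeta_0}>0$. In either case, slightly decreasing this coefficient increases the criterion within $\mathcal B$, a contradiction. The case $\beta_{jk}(v)=-2^{-j\zeta}$ is symmetric.

Thus each $U_{jk}$ is a subgradient of $\kappa\lambda_{J,j}|\cdot|$ at $\beta_{jk}(\tilde\gamma)$. For every $\gamma\in\Gamma$,
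$$\ell_n(\gamma)-\ell_n(\tilde\gamma)=\sum_{j,k}U_{jk}\beta_{jk}(\gamma-\tilde\gamma)-K(\tilde f,f_\gamma)\le\kappa\{I_J(\gamma)-I_J(\tilde\gamma)\}-K(\tilde f,f_\gamma).$$
Taking $\gamma=\hat\gamma_n$ shows that $\hat f_n=\tilde f$. This proves (20). ∎

### Proof of Theorem 2

Fix a smooth nonzero $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\chi(1-x)=-\chi(x)$. Take an integer $N\ge1$ and numbers $h>0$, $0<t\le1/3$, $\tau\ge0$ such that $Nh\le1$ and $e^\tau(Nh)^{1/u}\le1$. For $\varepsilon\in\{-1,1\}^N$, put
$$g_\varepsilon(x)=\tau1_{[0,Nh]}(x)+t\sum_{k=0}^{N-1}\varepsilon_k\chi(x/h-k),\qquad f_\varepsilon=\frac{e^{g_\varepsilon}}{\int e^{g_\varepsilon}}.$$
We have $\|e^{g_\varepsilon}\|_u\le2e^{1/3}<3$. The normalizing constant does not depend on $\varepsilon$, and by Jensen's inequality it lies in $[1,3]$. Hence $\|f_\varepsilon\|_u\le M$.

By (1) with $m=0$ and $m=r$, the sum of bumps has seminorm at most $Ct(Nh)^{1/p}h^{-s}$. The indicator has boundedly many nonzero coefficients at each level, each of size at most $C\min(1,2^jNh)$. So when $sp<1$, the first term of $g_\varepsilon$ has seminorm at most $C\tau(Nh)^{1/p-s}$.

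Changing one sign changes $f_\varepsilon$ only on the corresponding interval, and the squared Hellinger distance between the two densities is $d^2\asymp e^\tau ht^2$. If $nd^2\le1/4$, the two laws of the sample are within $1/2$ in total variation. Assouad's argument [17, Section 2.7], which tests each sign separately, then gives $\mathcal R_n\ge Nd^2/16$, provided all $f_\varepsilon$ belong to $\mathcal F$.

For (i), take
$$\tau=0,\qquad N=\lceil(nR^2)^{1/(2s+1)}\rceil,\qquad h=1/N,\qquad t=cRN^{-s}.$$
Since $R\le n^s$, we have $t\le c$ and $nht^2\le c^2$. All conditions hold for small $c$, and $Nd^2\asymp R^{2/(2s+1)}n^{-2s/(2s+1)}$.

For (ii), take
$$h=n^{-1/(1-sp/u)},\qquad N=\lfloor h^{sp-1}\rfloor,\qquad e^\tau=h^{-sp/u},\qquad t=c.$$
Then $Nh\le h^{sp}$, $ne^\tau h=1$ and $\tau(Nh)^{1/p-s}\to0$. All conditions hold for small $c$ and large $n$, and $Nd^2\asymp N/n\asymp n^{-\theta}$. ∎
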